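\documentclass[11pt]{amsart}
\usepackage[text={440pt,575pt},centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathrm{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\reg}{\mathrm{reg}}

\title{The best possible approximation in vine copula regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Copula regression is useful only if the postulated family induces a regression function close to the true one. We study how small the deviation can be made by simplified vine copulas with arbitrary pair copulas, when the law of the response and the joint law of the covariates are kept at their true values. We first prove a zero-one law. If the first tree is the star centered at the response, then the regression function of every distribution with an almost everywhere continuous density is reproduced exactly. For every other structure, the explained fraction of its variance can be arbitrarily small. We then consider the structures used in practice, such as D-vines with the response at one end. For every model with pairwise interactions between $d$ independent normal scores, we determine the largest explained fraction up to a factor of order $\log^3 d$, in terms of the noise level and the singular values of blocks of the interaction matrix. For generic dense interactions and a fixed noise level, this fraction is $d^{-3/4+o(1)}$.
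\end{abstract}

\maketitle

\section{Introduction}

Consider the regression model
\[
Y=m(X)+\varepsilon
\]
with a real response $Y$ and covariates $X=(X_1,\dots,X_d)$. Let $F_0,F_1,\dots,F_d$ be the marginal distribution functions. Every copula $C$ with density $c$ induces a regression function
\begin{equation}\label{mc}
m_C(x)=\frac{\int y\,c(F_0(y),F_1(x_1),\dots,F_d(x_d))\dd F_0(y)}{\int c(F_0(y),F_1(x_1),\dots,F_d(x_d))\dd F_0(y)}\,,
\end{equation}
and the true copula induces $m$. \citet{noh} proposed to estimate $m$ by fitting $C$ within a tractable family, so that no smoothing in $d$ dimensions is needed.

\citet{dvv} demonstrated that the usual parametric families, and vine copulas assembled from them, miss simple non-monotone regression functions. The standard remedy is a simplified vine with nonparametric pair copulas \citep{kraus,tepe}. Such models can be estimated at a rate that does not depend on $d$ \citep{nc}, and one of their attractions is that interactions need not be specified by the user.

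Recently, \citet{dd} argued that a copula model should be judged by an $L^2$-distance $M^2$ between $m$ and the induced regression function, because a wrong copula may still give a good regression \citep[see also][Example 3.1]{nagler}. They developed tests and confidence intervals for this distance in a given parametric family. If such a test detects a relevant deviation, one has to decide whether richer pair copulas can remove it. This leads to the question of the present paper: \emph{how small can $M^2$ be made by any simplified vine copula?}

The available approximation theory does not answer it. \citet{mroz} proved that simplified copulas are dense in the uniform metric and, in dimension three, nowhere dense in total variation and in other strong topologies. The first statement is too weak to control regression functions, and the second does not exclude that they are reproduced exactly. The closest result is due to \citet[Example 8]{kt}. They give a trivariate copula with a non-constant regression function whose partial vine copula, the limit of stepwise estimation \citep{sk}, has a constant one. This concerns one particular fit. We optimize over all pair copulas, subject to the requirement that the covariates keep their true joint law, and obtain two main results.

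The first result classifies all vine structures. If the first tree is the star centered at the response, then $M^2=0$ is attained for every distribution with an almost everywhere continuous density. For every other structure there are smooth regression functions for which no choice of pair copulas does noticeably better than a constant.

The second result concerns the structures in which the response is a leaf of every tree. These are the ones used for regression \citep{kraus,cj,tepe}, since they give the conditional distribution in closed form. Let
\[
m(X)=\sum_{i<j}a_{ij}Z_iZ_j\,,\qquad \Var(m(X))=1\,,\qquad \Var(Y)=\tau^2,
\]
where the $Z_j$ are the normal scores of independent covariates and the error is normal. For \emph{every} matrix $A=(a_{ij})$ we show that the largest attainable value of $1-M^2$ equals, up to a factor of order $\log^3 d$,
\[
\max_{k\ge1}\ \min\{k\kappa_k^2,\ \tau\kappa_k/k\}\,.
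\]
Here $\kappa_k$ measures the $k$-th singular values of disjoint off-diagonal blocks of $A$. For coefficients of equal size and random signs, this expression is $\min\{1,\sqrt\tau\,d^{-3/4}\}$ up to logarithms. Hence, at a fixed noise level, vine regression misses almost all of a generic quadratic signal, and this error is independent of the sample size.

Section~\ref{sec2} introduces the models. The classification is given in Section~\ref{sec3}, and Section~\ref{sec4} treats interactions in high dimensions. Section~\ref{sec5} lists what remains open. The theorems are proved in Appendix~\ref{appA}, using four lemmas that are proved in Appendix~\ref{appB}.

\section{Vine copula regression revisited}\label{sec2}

Throughout, $d\ge2$, the vector $(Y,X)$ has a Lebesgue density, $\E|Y|<\infty$, and $m(x)=\E(Y\mid X=x)$. The response carries the index $0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$-norm and inner product of functions of $X$, and $|\cdot|$ for the Euclidean norm. The notation $a\lesssim b$ means $a\le Kb$ with an absolute constant $K$. Any further dependence of $K$ is shown by a subscript.

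For an absolutely continuous copula $C$, let $\PP_C$ be the law with copula $C$ and the true margins, so that $m_C(x)=\E_C(Y\mid X=x)$. We call $C$ \emph{admissible} if $X$ has its true joint law under $\PP_C$, and we put
\[
M^2(C)=\|m-m_C\|^2.
\]
This is the excess prediction risk of $m_C$. If $X$ is uniform on $[0,1]^d$ and $C$ is admissible, it coincides with the weighted distance of \citet{dd}.

A \emph{regular vine} $\V$ is a sequence of trees $T_1,\dots,T_d$. The nodes of $T_1$ are $0,\dots,d$. The nodes of $T_{l+1}$ are the edges of $T_l$, and two of them may be joined only if they share a node of $T_l$. Each edge has a label $(a,b\mid D)$, where $D$ is the set of variables common to its endpoints and $a,b$ are the two remaining variables. A copula is \emph{simplified} for $\V$ if, for every edge, the conditional copula of the variables $a$ and $b$ given those in $D$ does not depend on the values of the latter. Every assignment of bivariate copula densities to the edges defines such a copula \citep{bc1,bc2}. We impose no other condition on these densities.

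Let $\mathcal S(\V)$ be the set of admissible copulas that are simplified for $\V$. The largest fraction of the signal that $\V$ can explain is
\[
R^2(\V)=1-\frac{\inf_{C\in\mathcal S(\V)}M^2(C)}{\Var(m(X))}\,.
\]

We call $\V$ a \emph{regression vine} if, after renumbering the covariates, it contains the edges $(0,j\mid1,\dots,j-1)$ for $j=1,\dots,d$. Its other edges then form a vine on the covariates. We denote by $R^2_\reg$ the maximum of $R^2(\V)$ over all regression vines, and thus over all orders of the covariates.

Let $c_j$ be the density on the edge $(0,j\mid1,\dots,j-1)$ and $h_j(u,v)=\int_0^uc_j(s,v)\dd s$. The functions obtained in this way are called \emph{$h$-functions}. Up to null sets, they are exactly the measurable functions such that
\begin{equation}\label{hfun}
h(\cdot,v)\text{ is an absolutely continuous distribution function on }[0,1],\quad \int_0^1h(u,v)\dd v=u\,.
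\end{equation}
Let $V_j$ be the conditional distribution function of $X_j$ given $X_1,\dots,X_{j-1}$, evaluated at $X_j$. The $V_j$ are independent and uniform, and $V_j=X_j$ if $X$ is uniform on $[0,1]^d$. Define the random maps
\[
H_{a,b}=h_b(\cdot,V_b)\circ\dots\circ h_{a+1}(\cdot,V_{a+1})\,,\qquad H_{a,a}=\mathrm{id}\,,\qquad H=H_{0,d}\,.
\]
They are nondecreasing, and $b\mapsto H_{a,b}(u)$ is a martingale by \eqref{hfun}. For $C\in\mathcal S(\V)$, the recursion of \citet{joe} gives $\PP_C(Y\le y\mid X)=H(F_0(y))$. Therefore
\begin{equation}\label{mH}
m_C(X)=\int y\dd F_0(y)+\int_\R\bigl\{F_0(y)-H(F_0(y))\bigr\}\dd y\,.
\end{equation}
For independent covariates, every choice of $h_1,\dots,h_d$ comes from a member of $\mathcal S(\V)$.

Admissibility strengthens our positive results, but it is a restriction in the negative ones. It reflects the way regression vines are usually fitted. A stepwise estimator fits the edges among the covariates without using the response. If the covariate copula is simplified, for example Gaussian, and these edges are estimated consistently, then the limiting model is admissible.

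\section{A zero-one law for vine structures}\label{sec3}

\subsection{The role of the first tree}

Whether a vine can reproduce all regression functions is decided by its first tree.

\begin{theorem}\label{thm:01}
Let $\V$ be a regular vine on $\{0,\dots,d\}$.
\begin{itemize}
\item[(a)] Suppose that $T_1$ is the star with center $0$. If the density of $(Y,X)$ is continuous almost everywhere, then there is $C\in\mathcal S(\V)$ with
\[
m_C(X)=m(X)\quad\text{almost surely.}
\]
All its pair copulas beyond the first tree are independence copulas. Given finitely many functions $\psi$ with $\E|\psi(Y)|<\infty$, one can also achieve $\E_C(\psi(Y)\mid X)=\E(\psi(Y)\mid X)$ for each of them.
\item[(b)] Suppose that $T_1$ is any other tree. Then there are covariate indices $a\ne b$ with the following property. Let $X$ be uniform on $[0,1]^d$, let $\varepsilon\sim\NN(0,\sigma^2)$ be independent of $X$, and let
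\[
m(x)=\sin\bigl(\omega(x_a-\tfrac12)(x_b-\tfrac12)\bigr)\,,\qquad\omega\ge16\,.
\]
Then $0\le R^2(\V)\lesssim(1+\sigma)\,\omega^{-1/4}$.
\end{itemize}
\end{theorem}

\begin{remark}
(a) The copula in part (a) stores a latent class in the fine structure of the response, and the covariates are independent within each class. The same mechanism underlies the observation of \citet{mroz} that empirical copulas are simplified. Here it yields exact equality. It does not make estimation easier, since the resulting model contains all regression functions.

(b) \citet{dd} evaluate $M^2$ at the Kullback--Leibler projection of the true copula. This value can be far from the minimum over the family. For the family of densities $\prod_jc_j(u_0,u_j)$, the projection uses the true bivariate margins \citep{chow}. The cube copula in \citet[Example 8]{kt} has a piecewise constant density and pairwise independent components. Its projection is therefore the independence copula, with $M^2=\Var(m(X))>0$. By part (a), the same family contains a copula with $M^2=0$.
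\end{remark}

\subsection{Behavior under large noise}

Every regression vine falls under part (b) of Theorem~\ref{thm:01}. Nevertheless, these vines reproduce every polynomial exactly once the response is sufficiently noisy.

\begin{theorem}\label{thm:noise}
Let $X$ be uniform on $[0,1]^d$ and let $\varepsilon\sim\NN(0,\sigma^2)$ be independent of $X$. Let $m$ be a finite sum of products $\prod_j\phi_j(x_j)$ of bounded measurable functions. Then there is $\sigma^*<\infty$ such that, for every $\sigma\ge\sigma^*$ and every regression vine $\V$, some $C\in\mathcal S(\V)$ satisfies $m_C=m$. Its pair copula densities take values in $[1/2,3/2]$.
\end{theorem}

The approximation error thus depends on the complexity of $m$ relative to the spread of the response. We now quantify this relation.

\section{Pairwise interactions in high dimensions}\label{sec4}

\subsection{A spectral formula for the explained variance}

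Let $X$ be uniform on $[0,1]^d$ and put $Z_j=\Phi^{-1}(X_j)$, where $\Phi$ is the standard normal distribution function. Since \eqref{mc} depends on $x_j$ only through $F_j(x_j)$, one may equally regard the $Z_j$ as the covariates. For a symmetric matrix $A$ with zero diagonal and $\sum_{i<j}a_{ij}^2=1$, consider the model
\begin{equation}\label{model}
Y=q_A+\varepsilon\,,\qquad q_A=\sum_{i<j}a_{ij}Z_iZ_j\,,\qquad\varepsilon\sim\NN(0,\sigma^2)\text{ independent of }X.
\end{equation}
Note that $\|q_A\|=1$.

A \emph{block matching} is a family $(I_r,J_r)_r$ such that $I_1,J_1,I_2,J_2,\dots$ are disjoint nonempty subsets of $\{1,\dots,d\}$. Let $s_k(A_{IJ})$ be the $k$-th largest singular value of the submatrix with rows $I$ and columns $J$. It is zero if $k$ exceeds the rank. For $\tau\ge1$ define
\begin{equation}\label{psi}
\kappa_k=\kappa_k(A)=\max_{(I_r,J_r)_r}\Bigl(\sum_rs_k(A_{I_rJ_r})^2\Bigr)^{1/2},\qquad
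\Psi(A,\tau)=\max_{k\ge1}\ \min\Bigl\{k\kappa_k^2,\ \frac{\tau\kappa_k}{k}\Bigr\}.
\end{equation}
We have $1\ge\kappa_1\ge\kappa_2\ge\cdots$. Taking $k=1$, and bounding the minimum by the geometric mean, we obtain
\begin{equation}\label{psibounds}
\kappa_1^2\le\Psi(A,\tau)\le\sqrt\tau\,\kappa_1^{3/2}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider model \eqref{model} with $\sigma\ge\sigma_0>0$, and put $\tau=\sqrt{1+\sigma^2}$. Then, for every $d\ge2$ and every $A$,
\[
\Psi(A,\tau)\ \lesssim_{\sigma_0}\ R^2_\reg\ \lesssim\ \Psi(A,\tau)\log^3d\,.
\]
\end{theorem}

The construction for the lower bound explains the two terms in \eqref{psi}. We divide the range of the response into $k$ intervals and let each of them represent one pair of singular vectors per block. The signal addressed in this way has variance $k\kappa_k^2$. However, an interval has probability of order $1/k$ and length of order $\tau/k$, so it can move the conditional mean only by an amount of order $\tau/k^2$. This limits the gain to $\tau\kappa_k/k$. The upper bound says that no other use of the pair copulas is substantially better.

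The upper bound is not affected by main effects, by non-normal errors, or by a different choice of the response margin. Call $g$ \emph{additive} if $g(x)=\sum_jg_j(x_j)$ with square integrable $g_j$.

\begin{theorem}\label{thm:upper}
Let $\tau\ge1$ and let $F_0$ be any distribution function with $\int e^{|y|/\tau}\dd F_0(y)\le2$. Let $m_C$ be given by \eqref{mH}, for any order of the covariates and any $h$-functions. Then, for every additive $g$,
\[
1-\|g+q_A-m_C\|^2\ \lesssim\ \Psi(A,\tau)\log^3d\,.
\]
\end{theorem}

\begin{remark}
The number $\kappa_1$ is the largest correlation of $q_A$ with a sum $\sum_r\xi_r\eta_r$, where $\xi_1,\eta_1,\xi_2,\eta_2,\dots$ are linear forms in disjoint groups of the $Z_j$. By \eqref{psibounds}, for fixed $\sigma$ we have $R^2_\reg\ge d^{-o(1)}$ if and only if $\kappa_1\ge d^{-o(1)}$. If all $a_{ij}$, $i\neq j$, are equal, or if only the coefficients $a_{i,i+1}$ are nonzero, then $\kappa_1^2\ge1/2$. In these cases a fixed fraction of the signal is explained in every dimension.
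\end{remark}

\subsection{Behavior under dense interactions}

For typical dense matrices, the explained fraction vanishes at a polynomial rate.

\begin{corollary}\label{cor}
Let $a_{ij}=\pm\binom d2^{-1/2}$, $i<j$, with independent fair signs. The following statements hold with probability tending to one as $d\to\infty$, simultaneously for all $\sigma\ge\sigma_0$, where $\tau=\sqrt{1+\sigma^2}$.
\begin{itemize}
\item[(a)] In model \eqref{model},
\[
\min\{1,\sqrt\tau\,d^{-3/4}\}\ \lesssim_{\sigma_0}\ R^2_\reg\ \lesssim\ \sqrt\tau\,d^{-3/4}\log^4d\,.
\]
\item[(b)] If instead $X$ has a given Gaussian copula whose correlation matrix has all eigenvalues in $[1/\lambda,\lambda]$ for a fixed $\lambda$, then $R^2_\reg\lesssim_\lambda\sqrt\tau\,d^{-3/4}\log^4d$.
\end{itemize}
\end{corollary}

In the setting of part (a), fix $\sigma$ and a threshold $\boldsymbol\Delta<1=\Var(m(X))$. For large $d$, the relevant hypothesis $M^2\le\boldsymbol\Delta$ of \citet{dd} is then false for all admissible regression vine copulas at once. A fixed fraction of the signal becomes attainable only at the noise level $\sigma=d^{3/2+o(1)}$. In contrast, the star structure attains $M^2=0$ for every $\sigma>0$.

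\section{Conclusion and outlook}\label{sec5}

We have identified the vine structures that can reproduce all regression functions. For regression vines and pairwise interaction models, we have determined the best explained fraction up to logarithmic factors. The results show that a large value of $M^2$ can have two different causes. It may come from fitting by likelihood, although the family contains an exact solution. It may also come from the structure, and then richer pair copulas do not help.

Several questions remain. We do not know whether the logarithmic factor in Theorem~\ref{thm:main} is necessary, or what replaces \eqref{psi} for interactions of higher order. Our negative results do not cover models that distort the joint law of the covariates, as a joint likelihood fit may do. Finally, it would be useful to understand least squares estimation in the star structure with regularized pair copulas.

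\appendix

\section{Proofs of Main Theorems}\label{appA}

\subsection*{Proof of Theorem~\ref{thm:01}}

\emph{Proof of} (a). We use a countable form of the purification theorem of \citet{dww}.

\begin{lemma}\label{lem:pur}
Let $\nu$ be a nonatomic probability measure on $\R$, let $\psi_0=1,\psi_1,\dots,\psi_L\in L^1(\nu)$, and let $\pi_1,\pi_2,\dots\ge0$ be measurable with $\sum_k\pi_k=1$ almost everywhere. Then there is a measurable partition $E_1,E_2,\dots$ of $\R$ with $\int_{E_k}\psi_l\dd\nu=\int\psi_l\pi_k\dd\nu$ for all $k$ and $l$.
\end{lemma}

Let $f$ be the joint density and $f_0$ the density of $Y$. On each half-open dyadic cube of side $2^{-n}$, let $f^{(n)}$ be the infimum of $f$ over that cube, and put $f^{(-1)}=0$. Then $f^{(n)}\uparrow f$ at every continuity point. Hence $f=\sum_{n\ge0}(f^{(n)}-f^{(n-1)})$ is almost everywhere a countable mixture of uniform densities on cubes. We write it as
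\[
f(y,x)=\sum_kw_kf_{k0}(y)\prod_{j=1}^df_{kj}(x_j)
\]
with weights $w_k\ge0$ and univariate densities $f_{kj}$. Apply Lemma~\ref{lem:pur} to the law of $Y$, to $\pi_k=w_kf_{k0}/f_0$, and to the functions $1$, $y$ and the given $\psi$. Define
\[
\tilde f(y,x)=f_0(y)\sum_k\mathbf 1_{E_k}(y)\prod_{j=1}^df_{kj}(x_j)\,.
\]
This is a density with first margin $f_0$. For each $\psi_l$ and almost every $x$, Fubini's theorem gives
\[
\int\psi_l(y)\tilde f(y,x)\dd y=\sum_kw_k\int\psi_l(y)f_{k0}(y)\dd y\ \prod_{j=1}^df_{kj}(x_j)=\int\psi_l(y)f(y,x)\dd y\,.
\]
For $\psi_0=1$ this shows that the copula $C$ of $\tilde f$ is admissible. The other functions give the asserted conditional expectations. Under $\tilde f$ the covariates are conditionally independent given $Y$. Since $T_1$ is the star with center $0$, every edge beyond the first tree has $0$ in its conditioning set. All these conditional copulas are therefore independence copulas, and $C\in\mathcal S(\V)$.

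\medskip
\emph{Proof of} (b). Some edges of $T_1$ contain $0$ and some do not. As $T_2$ is connected, it joins an edge $\{0,a\}$ to an edge that does not contain $0$. The two share a node, so the second is of the form $\{a,b\}$. Thus $\V$ has an edge $(0,b\mid a)$.

Let $C\in\mathcal S(\V)$ and work under $\PP_C$. Let $U$ be the conditional distribution function of $Y$ given $X_a$, evaluated at $Y$. Then $Y=Q(U,X_a)$, where $Q(\cdot,x)$ is the conditional quantile function. By admissibility, $X_b$ is uniform given $X_a$. The simplifying assumption for the edge $(0,b\mid a)$ therefore says that $(U,X_b)$ is independent of $X_a$.

Put $\tau^2=\E Y^2\le1+\sigma^2$ and $k=\lceil\sqrt\omega\rceil$. Divide $[0,1]$ into intervals $D_1,\dots,D_k$ of equal length, and set
\[
q_i(x)=k\int_{D_i}Q(u,x)\dd u\,,\qquad p_i(x)=\PP_C(U\in D_i\mid X_b=x)\,,\qquad\bar Y=\sum_iq_i(X_a)\mathbf 1\{U\in D_i\}\,.
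\]
Then $\sum_i\|q_i\|^2\le k\tau^2$ and $\sum_i\|p_i\|^2\le1$. By Plancherel's theorem, the integral operator with kernel $e^{\mathrm i\omega st}$ has norm $\sqrt{2\pi/\omega}$ on $L^2(\R)$. Consequently,
\[
|\E_C(\bar Ym(X))|=\Bigl|\sum_i\E\bigl(q_i(X_a)p_i(X_b)m(X)\bigr)\Bigr|\le\sqrt{2\pi/\omega}\,\sum_i\|q_i\|\|p_i\|\le\tau\sqrt{2\pi k/\omega}\,.
\]

Next fix $x$ and let $s^2=\int_0^1Q(u,x)^2\dd u$. For $i=1$ and $i=k$, the Cauchy--Schwarz inequality bounds $\int_{D_i}|Q(u,x)-q_i(x)|\dd u$ by $s/\sqrt k$. By monotonicity, the other intervals contribute in total at most
\[
k^{-1}\{Q(1-1/k,x)-Q(1/k,x)\}\le2s/\sqrt k\,.
\]
Hence $\E_C|Y-\bar Y|\le4\tau/\sqrt k$. Since $|m|\le1$, we obtain
\[
\langle m,m_C\rangle=\E_C(Ym(X))\lesssim\tau\omega^{-1/4}.
\]
Finally, $\E m(X)=0$. Writing $\sin^2t=(1-\cos2t)/2$ and using the same operator bound, we get $\|m\|^2\ge(1-\sqrt{\pi/\omega})/2\ge1/4$. The upper bound now follows from $M^2(C)\ge\|m\|^2-2\langle m,m_C\rangle$. The independence copula gives $R^2(\V)\ge0$. \qed

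\subsection*{Proof of Theorem~\ref{thm:noise}}

Write $Q_0=F_0^{-1}$. If $\E Y=0$ and $Y$ has a positive continuous density, then \eqref{mH} becomes
\begin{equation}\label{mQ}
m_C(X)=\int_0^1\{u-H(u)\}\,Q_0'(u)\dd u\,.
\end{equation}

\begin{lemma}\label{lem:quant}
Let $Y=W+\varepsilon$, where $\E W=0$ and $\varepsilon\sim\NN(0,\sigma^2)$ is independent of $W$. Let $\tau^2=\Var(Y)$ and $\sigma/\tau\ge s_0>0$. Then $\tau\lesssim_{s_0}Q_0'\lesssim_{s_0}\tau$ and $|Q_0''|\lesssim_{s_0}\tau$ on $[1/4,3/4]$.
\end{lemma}

There are finitely many orders, so we fix one. We may assume $\E m(X)=0$. For any $\delta>0$, a bounded univariate function is a linear combination of $1$ and $1+t$, where $t$ has mean zero and $|t|\le\delta$. Expanding the products, we obtain
\[
m(x)=\sum_{l=1}^L\beta_l\Bigl\{\prod_{j=1}^d(1+t_{lj}(x_j))-1\Bigr\},\qquad\int_0^1t_{lj}(s)\dd s=0\,,\quad|t_{lj}|\le\delta\,.
\]
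The coefficients $\beta_l$ depend on $\delta$, but $L$ does not.

Fix $L$ disjoint closed intervals $D_{l,d}\subset(1/4,3/4)$ with centers $u_l$. Inside them fix strictly nested concentric intervals $D_{l,1}\subset\dots\subset D_{l,d}$, and put $D_{l,0}=\emptyset$. Choose smooth functions $v_{lj}$ supported in $D_{l,j}$ such that
\[
v_{lj}(u)=u-u_l\ \text{ on }D_{l,j-1}\,,\qquad\int v_{lj}(u)Q_0'(u)\dd u=-\beta_l\,.
\]
To do so, take a fixed function with the first property and add a multiple of a fixed nonnegative bump supported in $D_{l,j}\setminus D_{l,j-1}$. Suppose that $\sigma\ge\sigma^*:=\max\{1,\|m\|,|\beta_1|,\dots,|\beta_L|\}$. By Lemma~\ref{lem:quant}, the multiple is then bounded by a constant that depends only on the fixed functions. Thus $|v_{lj}'|\le K$ with $K$ independent of $\delta$ and $\sigma$. We take $\delta=1/(2K)$, which determines $\sigma^*$, and put
\[
h_j(u,x)=u+\sum_lt_{lj}(x)v_{lj}(u)\,.
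\]
These are $h$-functions with densities in $[1/2,3/2]$.

The map $h_j(\cdot,x)$ sends $D_{l,j}$ onto itself and is affine with slope $1+t_{lj}(x)$ on $D_{l,j-1}$. Hence $H_{i,d}$ is affine on $D_{l,i}$ with slope $\prod_{j>i}(1+t_{lj}(X_j))$. Since $H_{i-1,d}=H_{i,d}\circ h_i(\cdot,X_i)$, it follows that
\[
H_{i-1,d}(u)-H_{i,d}(u)=\sum_lv_{li}(u)\,t_{li}(X_i)\prod_{j>i}(1+t_{lj}(X_j))\,,\qquad u\in[0,1]\,.
\]
We sum over $i$ and insert the result in \eqref{mQ}. The identity $\sum_it_i\prod_{j>i}(1+t_j)=\prod_j(1+t_j)-1$ then gives $m_C=m$. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

The numbers $\kappa_k$ do not change if the covariates are renumbered, so we assume that the order is $1,\dots,d$. Put $\Psi=\Psi(A,\tau)$ and $t=\|m_C-g\|$. The main step is the following inequality.

\begin{lemma}\label{lem:key}
Let $I_1,J_1,I_2,J_2,\dots$ be disjoint intervals of indices, listed from left to right. For matrices $B_r$ put $q=\sum_rZ_{I_r}^\top B_rZ_{J_r}$ and $\kappa^2=\sum_r\|B_r\|_\op^2$. Under the assumptions of Theorem~\ref{thm:upper}, for every integer $1\le k\le d$,
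\[
|\langle q,m_C\rangle|\lesssim\kappa\Bigl(\sqrt{k\log d}\ \|m_C-g\|+\frac{\tau\log^2d}{k}\Bigr).
\]
\end{lemma}

For each level $0\le l<\lceil\log_2d\rceil$, cut $\{1,\dots,d\}$ into consecutive intervals $I_1,J_1,I_2,J_2,\dots$ of length $2^l$. The last interval may be shorter, and it is dropped if it has no partner. Every pair $i<j$ belongs to exactly one set $I_r\times J_r$ at exactly one level. Thus $q_A$ is the sum over all levels of the forms $\sum_rZ_{I_r}^\top A_{I_rJ_r}Z_{J_r}$.

Let $k$ be the smallest positive integer with $k^2\kappa_k\ge\tau$, and put $k=d+1$ if there is none. Fix a level. Split each block $A_{I_rJ_r}$ into the first $k-1$ terms of its singular value decomposition and a remainder. This splits the form of that level into $q^{(1)}+q^{(2)}$.

For $i<k$ we have $i^2\kappa_i<\tau$, and hence $i\kappa_i^2\le\Psi$. Therefore
\[
\|q^{(1)}\|^2\le\sum_{i<k}\kappa_i^2\lesssim\Psi\log d\,.
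\]
Since $q^{(1)}$ is orthogonal to $g$, we get $|\langle q^{(1)},m_C\rangle|\lesssim t\sqrt{\Psi\log d}$.

If $k=d+1$, then $q^{(2)}=0$. Otherwise $k\le d$ and $k^2\kappa_k\ge\tau$, so that $\tau\kappa_k/k\le\Psi$. Moreover, $k^2\kappa_k\le4\tau$. For $k=1$ this follows from $\kappa_1\le1$, and for $k\ge2$ from $k^2\kappa_k\le4(k-1)^2\kappa_{k-1}$. Hence also $k\kappa_k^2\le4\Psi$. The remainders have operator norms $s_k(A_{I_rJ_r})$, so Lemma~\ref{lem:key} applies with $\kappa\le\kappa_k$ and gives
\[
|\langle q^{(2)},m_C\rangle|\lesssim t\sqrt{\Psi\log d}+\Psi\log^2d\,.
\]

Summing over the levels, we find $|\langle q_A,m_C\rangle|\le K\bigl(t\sqrt{\Psi\log^3d}+\Psi\log^3d\bigr)$ with an absolute constant $K$. As $\langle q_A,g\rangle=0$,
\[
1-\|g+q_A-m_C\|^2=2\langle q_A,m_C\rangle-t^2\le(K^2+2K)\,\Psi\log^3d\,.
\]
This is the assertion. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

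\emph{Upper bound.} Diagonalizing $A$ gives $q_A=\sum_i\lambda_i(N_i^2-1)$ with independent standard normal $N_i$ and $2\sum_i\lambda_i^2=1$. The moment generating function of the chi-square law shows that $\E e^{|Y|/(K\tau)}\le2$ for an absolute constant $K\ge1$. Since $\Psi(A,K\tau)\le K\Psi(A,\tau)$, the claim follows from Theorem~\ref{thm:upper} with $g=0$.

\medskip
\emph{Lower bound.} Let $k$ attain the maximum in \eqref{psi}, and put $\kappa=\kappa_k$ and $\Psi=\Psi(A,\tau)$. By \eqref{psibounds},
\begin{equation}\label{k1}
0<\kappa_1^2\le\Psi\le k\kappa^2.
\end{equation}
Take a block matching $(I_r,J_r)_{r\le R}$ that attains $\kappa$, and discard the blocks with $s_k(A_{I_rJ_r})=0$. Put $\theta_r=s_k(A_{I_rJ_r})/\kappa$, so that $\sum_r\theta_r^2=1$. Order the covariates as $I_1,J_1,I_2,J_2,\dots$, followed by the unused ones.

\smallskip
\textbf{Step 1: Building blocks.} We call a composition of $h$-functions in this order a \emph{flow}. The identity is allowed for any covariate. By \eqref{hfun}, the following operations turn flows into flows:
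\begin{itemize}
\item composition of flows that use successive groups of covariates;
\item reflection, which replaces $H(u)$ by $1-H(1-u)$;
\item gluing, which rescales finitely many flows to subintervals of $[0,1]$ with disjoint interiors and uses the identity elsewhere \citep[cf.][]{glue}.
\end{itemize}
In the last two cases, the operation is applied to each $h$-function separately.

\begin{lemma}\label{lem:flow}
There is a measurable family of maps $\HH_z:[0,1]\to[0,1]$, $z\in\R^{2R}$, with the following properties. Let $z=(\xi_r,\eta_r)_{r\le R}$, where $\xi_r$ and $\eta_r$ are any linear forms of variance one in $Z_{I_r}$ and $Z_{J_r}$, respectively. Then $\HH_z$ is a flow. Moreover, with $\varphi(z)=\int_0^1\{u-\HH_z(u)\}\dd u$, the numbers $\beta_r=\E(\xi_r\eta_r\varphi(z))$ satisfy
\[
\beta_r\ge0\,,\qquad\sum_r\theta_r\beta_r\gtrsim1\,.
\]
\end{lemma}

\textbf{Step 2: The copula.} For $i\le k$, let $w_{ri}$ and $w_{ri}'$ be the $i$-th left and right singular vectors of $A_{I_rJ_r}$. The variables
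\[
\xi_{ri}=w_{ri}^\top Z_{I_r}\,,\qquad\eta_{ri}=w_{ri}'^\top Z_{J_r}\qquad(r\le R,\ i\le k)
\]
are independent and standard normal. Let $e=(e_0,\dots,e_R)$ be independent fair signs, independent of $X$, and put
\[
z_i=(e_0e_r\xi_{ri},\,e_r\eta_{ri})_{r\le R}\,.
\]
Then $z_i$ is standard normal and independent of $e$. Let $H^{(i)}$ be the flow $\HH_{z_i}$ if $e_0=1$, and its reflection if $e_0=-1$. In both cases $\int_0^1\{u-H^{(i)}(u)\}\dd u=e_0\varphi(z_i)$.

For $0<\ell\le1/(2k)$, glue the flows $H^{(i)}$ onto the intervals $[u_i,u_i+\ell]$, where $u_i=1/4+(i-1)\ell$. For each value of $e$ this defines an admissible regression vine copula $C$. By \eqref{mQ} and Lemma~\ref{lem:quant}, $m_C=\sum_{i\le k}f_i$, where
\begin{equation}\label{fi}
f_i=\ell^2\int_0^1\{u-H^{(i)}(u)\}Q_0'(u_i+\ell u)\dd u=\ell^2Q_0'(u_i)\,e_0\varphi(z_i)+\rho_i\,,\qquad|\rho_i|\lesssim_{\sigma_0}\tau\ell^3.
\end{equation}
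For fixed $e$ the $f_i$ are independent and centered, and $|f_i|\lesssim_{\sigma_0}\tau\ell^2$. Hence
\begin{equation}\label{var}
\|m_C\|^2\le K_1k\tau^2\ell^4.
\end{equation}
Here and below, $K_1,K_2,\gamma>0$ depend only on $\sigma_0$.

\smallskip
\textbf{Step 3: The covariance.} The conditional expectation of $q_A$ given $(\xi_{ri},\eta_{ri})_{r\le R}$ is a centered quadratic form in these variables. Its terms that involve a single index $r$ add up to
\[
\bar q_i=\sum_r\bigl\{s_i(A_{I_rJ_r})\xi_{ri}\eta_{ri}+\alpha_{ri}(\xi_{ri}^2-1)+\alpha_{ri}'(\eta_{ri}^2-1)\bigr\},
\]
where $\alpha_{ri}=\frac12w_{ri}^\top A_{I_rI_r}w_{ri}$ and $\alpha_{ri}'=\frac12w_{ri}'^\top A_{J_rJ_r}w_{ri}'$. A term that involves two indices $r\ne r'$ equals $e_re_{r'}$ times a function of $(e_0,z_i)$. As $f_i$ is also a function of $(e_0,z_i)$, averaging over the signs gives $\E_e\langle q_A,f_i\rangle=\E_e\langle\bar q_i,f_i\rangle$.

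To bound $\alpha_{ri}$, write $w=w_{ri}$ and split $I_r$ into $I'$ and $I''$ by fair coin tosses. The mean of $w_{I'}^\top A_{I'I''}w_{I''}$ is $\alpha_{ri}/2$, and $|w_{I'}||w_{I''}|\le1/2$. Thus $|\alpha_{ri}|\le\|A_{I'I''}\|_\op$ for some split. The same holds for $\alpha'_{ri}$, and the nontrivial splits of all the sets $I_r$ and $J_r$ form a block matching. Hence $\sum_r(\alpha_{ri}^2+\alpha_{ri}'^2)\le\kappa_1^2$ and $\|\bar q_i\|^2\le3\kappa_1^2$.

The terms $\xi_{ri}^2-1$ and $\eta_{ri}^2-1$ are functions of $z_i$. Their products with $e_0\varphi(z_i)$ therefore have mean zero. The term $\xi_{ri}\eta_{ri}$ equals $e_0$ times the product of the corresponding coordinates of $z_i$. By Lemma~\ref{lem:flow},
\[
\E_e\langle\bar q_i,e_0\varphi(z_i)\rangle=\sum_rs_i(A_{I_rJ_r})\beta_r\ge\kappa\sum_r\theta_r\beta_r\gtrsim\kappa\,.
\]
Together with \eqref{fi} and Lemma~\ref{lem:quant}, this shows that for some value of $e$,
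\begin{equation}\label{cov}
\langle q_A,m_C\rangle\ge k\tau\ell^2(\gamma\kappa-K_2\ell\kappa_1)\,.
\end{equation}

\textbf{Step 4: Choice of $\ell$.} Take $\ell=\delta\min\{\sqrt{\kappa/\tau},1/k\}$, where $\delta\in(0,1/2]$ depends only on $\sigma_0$ and satisfies $2K_2\delta+K_1\delta^2\le\gamma$. Then $\tau\ell^2\le\delta^2\kappa$, and $\ell\kappa_1\le\delta\kappa$ by \eqref{k1}. From \eqref{var} and \eqref{cov} we obtain
\[
R^2_\reg\ge2\langle q_A,m_C\rangle-\|m_C\|^2\ge\gamma k\tau\ell^2\kappa=\gamma\delta^2\,\Psi\,.
\]
This completes the proof. \qed

\subsection*{Proof of Corollary~\ref{cor}}

Let $L$ be a $d\times d$ matrix with $\|L\|_\op^2\le\lambda$, and put $B=L^\top AL$. For a fixed matrix $N$ of Frobenius norm at most one, Hoeffding's inequality gives
\begin{equation}\label{hoeff}
\PP\bigl(\mathrm{tr}(BN^\top)>t\bigr)\le\exp\Bigl(-\frac{t^2}{4\lambda^2}\binom d2\Bigr).
\end{equation}
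We use three standard facts \citep[Chapter 4]{versh}. The unit sphere of $\R^n$ has a $\delta$-net with at most $(1+2/\delta)^n$ points. The norm of a vector is at most twice the maximum of its linear form on a $1/2$-net. The operator norm of a matrix is at most twice the maximum of its bilinear form on a pair of $1/4$-nets.

For a fixed block matching, $(\sum_r\|B_{I_rJ_r}\|_\op^2)^{1/2}$ is therefore at most $4\max_N\mathrm{tr}(BN^\top)$, where $N$ ranges over at most $45^d$ matrices $\sum_r\theta_rw_rw_r'^\top$ of Frobenius norm one. The Euclidean norm of the diagonal of $B$ is controlled in the same way by $5^d$ diagonal matrices. There are at most $(d+1)^d$ block matchings. By \eqref{hoeff} and a union bound, with probability tending to one,
\begin{equation}\label{net}
\kappa_1(B)^2+\sum_jB_{jj}^2\lesssim\lambda^2\,\frac{\log d}{d}
\end{equation}
holds simultaneously for any given list of $d!$ such matrices $L$. Note that $\kappa_1(B)$ does not involve the diagonal of $B$.

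\emph{Proof of} (a). The upper bound follows from Theorem~\ref{thm:main}, \eqref{psibounds}, and \eqref{net} with $L$ the identity. For the lower bound, let $I=\{1,\dots,\lfloor d/2\rfloor\}$ and let $J$ be its complement. The squared entries of $A_{IJ}$ sum to at least $1/2$. The net argument for this single block gives $\|A_{IJ}\|_\op^2\le K/d$ with probability tending to one, for an absolute constant $K$. Then $1/2\le kK/d+d\,s_k(A_{IJ})^2$, so that $\kappa_k^2\ge1/(4d)$ for $k\le d/(4K)$. Taking for $k$ the integer part of $\min\{\sqrt\tau\,d^{1/4},d/(4K)\}$ yields $\Psi(A,\tau)\gtrsim\min\{1,\sqrt\tau\,d^{-3/4}\}$, and Theorem~\ref{thm:main} applies.

\emph{Proof of} (b). Let $\Sigma$ be the correlation matrix. For each order of the covariates, the independent variables $Z_j'=\Phi^{-1}(V_j)$ satisfy $Z=LZ'$ for a matrix $L$ with $LL^\top=\Sigma$. We apply \eqref{net} to these $d!$ matrices. In each order,
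\[
m(X)-\E Y=g+q\,,\qquad g=\frac12\sum_jB_{jj}(Z_j'^2-1)\,,\qquad q=\sum_{i<j}B_{ij}Z_i'Z_j'\,.
\]
Here $\|g\|^2+\|q\|^2=\frac12\sum_{i,j}B_{ij}^2\in[\lambda^{-2},\lambda^2]$ and $\|g\|^2\lesssim_\lambda(\log d)/d$. The response $(Y-\E Y)/\|q\|$ satisfies the moment condition of Theorem~\ref{thm:upper} with $\tau$ replaced by a multiple of $\tau$ that depends only on $\lambda$. We apply that theorem with the independent uniform covariates $V_j$, in which $g$ is additive. By \eqref{psibounds} and \eqref{net},
\[
\|q\|^2-M^2(C)\lesssim_\lambda\sqrt\tau\,d^{-3/4}\log^4d\,.
\]
Adding $\|g\|^2$ and dividing by $\Var(m(X))$ proves the claim. \qed

\section{Proofs of Auxiliary Lemmas}\label{appB}

\subsection*{Proof of Lemma~\ref{lem:pur}}

We follow the extreme point argument of \citet{lind}. Consider all sequences $(\rho_k)$ in $L^\infty(\nu)$ with $\rho_k\ge0$, $\sum_{k\le n}\rho_k\le1$ for all $n$, and $\int\psi_l\rho_k\dd\nu=\int\psi_l\pi_k\dd\nu$ for all $k,l$. They form a nonempty convex set that is compact in the product of the weak-$*$ topologies. The constraints for $\psi_0=1$ force $\sum_k\rho_k=1$ almost everywhere.

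By the Krein--Milman theorem there is an extreme point. Suppose that its components are not all indicators. Then there are $k\ne k'$, $\delta>0$ and a set $E$ of positive measure on which $\rho_k,\rho_{k'}\ge\delta$. As $\nu$ is nonatomic, $L^\infty(E)$ has infinite dimension. It therefore contains $\chi\ne0$ with $|\chi|\le\delta$ and $\int_E\chi\psi_l\dd\nu=0$ for all $l$. Replacing $(\rho_k,\rho_{k'})$ by $(\rho_k\pm\chi,\rho_{k'}\mp\chi)$ contradicts extremality. \qed

\subsection*{Proof of Lemma~\ref{lem:quant}}

The density $f$ of $Y/\tau$ is a mixture of normal densities with mean $W/\tau$ and standard deviation $\sigma/\tau\in[s_0,1]$. Hence $f$ and $|f'|$ are bounded in terms of $s_0$. By Chebyshev's inequality, $\PP(|W/\tau|\le2)\ge3/4$, so that $f\gtrsim_{s_0}1$ on $[-2,2]$. The same inequality gives $Q_0(u)/\tau\in[-2,2]$ for $u\in[1/4,3/4]$. The claim follows from $Q_0'=\tau/f(Q_0/\tau)$ and $Q_0''=-\tau f'(Q_0/\tau)/f(Q_0/\tau)^3$. \qed

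\subsection*{Proof of Lemma~\ref{lem:key}}

We separate the part of $q$ that can be predicted from $k$ rounded values of the conditional distribution function. This part has a small norm. The covariance of the rest with $H(F_0(y))$ nearly vanishes at $k$ values of $y$ and varies little between them. Rounding the state of a monotone recursion is familiar from monotone branching programs \citep{mz}. Martingale bounds for second-order Fourier coefficients of communication protocols appear in \citet{gstw}.

Let $G\in[0,1]$ be a function of a standard normal vector $Z$, with mean $p>0$. Then
\begin{equation}\label{ent}
\frac{|\E(ZG)|^2}{p}\le2\bigl\{\E(G\log G)-p\log p\bigr\}.
\end{equation}
This is the Gaussian form of the level-one inequality \citep[cf.][]{imr}. It follows from the variational inequality $\theta^\top\E(ZG/p)\le\E\{(G/p)\log(G/p)\}+|\theta|^2/2$ with $\theta=\E(ZG/p)$. Terms with $p=0$ are read as zero below.

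\smallskip
\textbf{Step 1: Rounding.} Write $J_r=\{b_r+1,\dots,c_r\}$ and $\mathcal F_j=\sigma(X_1,\dots,X_j)$. Define
\[
\Gamma_r(u)=\E\bigl(Z_{J_r}H_{b_r,c_r}(u)\bigr)\,,\qquad U_r(y)=H_{0,b_r}(F_0(y))\,.
\]
The function $\Gamma_r$ is deterministic. By the martingale property and independence,
\begin{equation}\label{cond}
\E\bigl(Z_{J_r}H(F_0(y))\mid\mathcal F_{b_r}\bigr)=\E\bigl(Z_{J_r}H_{0,c_r}(F_0(y))\mid\mathcal F_{b_r}\bigr)=\Gamma_r(U_r(y))\,.
\end{equation}
For $u'\le u$, the difference $H_{b_r,c_r}(u)-H_{b_r,c_r}(u')$ lies in $[0,1]$ and has mean $u-u'$. Bessel's inequality thus gives $|\Gamma_r(u)-\Gamma_r(u')|^2\le u-u'$. Let $N=d^4$, and let $[u]$ be $u$ rounded down to the grid $\{0,1/N,\dots,1\}$. Then
\begin{equation}\label{round}
|\Gamma_r(u)-\Gamma_r([u])|\le d^{-2}.
\end{equation}

\textbf{Step 2: The predictable part.} Put $T=4\tau\log d$ and $y_i=-T+2Ti/k$ for $0\le i<k$. The vector $W_r=([U_r(y_i)])_{0\le i<k}$ is $\mathcal F_{b_r}$-measurable and takes at most $(N+1)^k$ values. Let
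\[
\mu_r=\E(Z_{I_r}\mid W_r)\,,\quad\zeta_r=Z_{I_r}-\mu_r\,,\quad q'=\sum_r\mu_r^\top B_rZ_{J_r}\,,\quad q''=\sum_r\zeta_r^\top B_rZ_{J_r}\,,
\]
so that $q=q'+q''$. Applying \eqref{ent} to the indicators of the values of $W_r$, we see that $\E|\mu_r|^2$ is at most twice the entropy of $W_r$. Hence $\E|\mu_r|^2\le2k\log(N+1)$. Also $\sum_r\E|\zeta_r|^2\le d$. In both $q'$ and $q''$ the summands are martingale differences, so
\begin{equation}\label{norms}
\|q'\|^2\lesssim\kappa^2k\log d\,,\qquad\|q''\|^2\le\kappa^2d\,,\qquad\sum_r\|B_r\|_\op\,\E|\zeta_r|\le\kappa\sqrt d\,.
\end{equation}
The vectors $\mu_r$ and $Z_{J_r}$ are centered and depend on disjoint sets of covariates. Therefore $q'$ is orthogonal to every function of a single covariate, and
\begin{equation}\label{first}
|\langle q',m_C\rangle|=|\langle q',m_C-g\rangle|\lesssim\kappa\sqrt{k\log d}\,\|m_C-g\|\,.
\end{equation}

\textbf{Step 3: Truncation.} Let $Y$ have conditional distribution function $H\circ F_0$ given $X$, so that its margin is $F_0$. Let $Y^T$ be $Y$ clipped to $[-T,T]$. The part of the last integral in \eqref{mH} over $|y|>T$ equals $\E(Y-Y^T\mid X)-\E(Y-Y^T)$. Its squared norm is at most
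\[
\E(|Y|-T)_+^2\le\int_0^\infty4s\,e^{-(T+s)/\tau}\dd s=4\tau^2d^{-4}.
\]
Since $q''$ is centered and $k\le d$, it follows from \eqref{norms} and \eqref{cond} that
\begin{equation}\label{second}
|\langle q'',m_C\rangle|\le\int_{-T}^T|\Lambda(y)|\dd y+\frac{2\kappa\tau}{k}\,,
\end{equation}
where
\[
\Lambda(y)=\langle q'',H(F_0(y))\rangle=\sum_r\E\bigl(\zeta_r^\top B_r\Gamma_r(U_r(y))\bigr).
\]
We have $\E(\zeta_r\mid W_r)=0$, and $\Gamma_r([U_r(y_i)])$ is a function of $W_r$. By \eqref{round} and \eqref{norms},
\begin{equation}\label{nodes}
|\Lambda(y_i)|\le\kappa d^{-3/2}\qquad(0\le i<k)\,.
\end{equation}

\textbf{Step 4: A maximal inequality.} Consider the unit vectors $\theta$ in the directions of the nonzero vectors $B_r(\Gamma_r(u)-\Gamma_r(u'))$, where $u,u'$ are grid points. There are at most $(N+1)^2$ of them, and they are deterministic. Let $G_r$ be the maximum of $|\theta^\top\zeta_r|$ over these vectors, with $G_r=0$ if there are none.

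By Jensen's inequality, $(\E|\theta^\top\zeta_r|^p)^{1/p}\le2(\E|Z_1|^p)^{1/p}\le2\sqrt p$ for $p\ge2$. Taking $p=2\log(N+1)$ and bounding the maximum by the sum of the $p$-th powers, we get $\E G_r^2\lesssim\log d$. From \eqref{round} and $G_r\le|\zeta_r|$ we obtain, simultaneously for all $u,u'\in[0,1]$,
\begin{equation}\label{max}
\bigl|\zeta_r^\top B_r(\Gamma_r(u)-\Gamma_r(u'))\bigr|\le\|B_r\|_\op\bigl\{G_r\,|\Gamma_r(u)-\Gamma_r(u')|+4d^{-2}|\zeta_r|\bigr\}.
\end{equation}

\textbf{Step 5: The variation of $\Lambda$.} Fix $s\in(0,2T/k)$. The points $y_i$ and $y_i+s$ divide $\R$ into $2k+1$ intervals. For such an interval $D$ with endpoints $y<y'$, put
\[
p_j(D)=H_{0,j}(F_0(y'))-H_{0,j}(F_0(y))\,.
\]
The probability vectors $(p_j(D))_D$ form a martingale in $j$. Their expected entropy
\[
\mathcal E_j=-\E\sum_Dp_j(D)\log p_j(D)
\]
is therefore nonincreasing in $j$, and it lies in $[0,\log(2k+1)]$. By \eqref{cond},
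\[
\Delta_r(D):=\Gamma_r(U_r(y'))-\Gamma_r(U_r(y))=\E\bigl(Z_{J_r}\,p_{c_r}(D)\mid\mathcal F_{b_r}\bigr).
\]
Let $S_r=\sum_D|\Delta_r(D)|$. The Cauchy--Schwarz inequality and \eqref{ent}, applied conditionally on $\mathcal F_{b_r}$, give
\[
\E S_r^2\le\E\sum_D\frac{|\Delta_r(D)|^2}{p_{b_r}(D)}\le2(\mathcal E_{b_r}-\mathcal E_{c_r})\,.
\]
As the intervals $J_r$ are disjoint, $\sum_r\E S_r^2\le2\log(2k+1)\lesssim\log d$. Now \eqref{max}, \eqref{norms} and the Cauchy--Schwarz inequality yield
\[
\sum_{0\le i<k}|\Lambda(y_i+s)-\Lambda(y_i)|\le\sum_r\|B_r\|_\op(\E G_r^2)^{1/2}(\E S_r^2)^{1/2}+4k\kappa d^{-3/2}\lesssim\kappa\log d\,.
\]
Together with \eqref{nodes}, this shows that
\[
\int_{-T}^T|\Lambda(y)|\dd y=\int_0^{2T/k}\sum_{0\le i<k}|\Lambda(y_i+s)|\dd s\lesssim\frac{\kappa\tau\log^2d}{k}\,.
\]
The lemma follows from \eqref{first} and \eqref{second}. \qed

\subsection*{Proof of Lemma~\ref{lem:flow}}

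For $\xi\in\R$ put $G_\xi(u)=\Phi(\sqrt2\,\Phi^{-1}(u)+\xi)$. If $\xi=\sum_{j=1}^nw_jZ_j$ with $|w|=1$, then $G_\xi$ is a flow in $X_1,\dots,X_n$. Indeed, with $t_j=(1+\sum_{l>j}w_l^2)^{1/2}$ it is the composition of the Gaussian $h$-functions
\[
h_j(u,x)=\Phi\Bigl(\frac{t_{j-1}\Phi^{-1}(u)+w_j\Phi^{-1}(x)}{t_j}\Bigr),
\]
which satisfy \eqref{hfun} because $t_{j-1}^2=t_j^2+w_j^2$.

Let $G_{\xi,\eta}$ be the map that first applies $G_{-\xi}$, glued onto $[0,1/2]$, and then applies $G_\eta$. For independent standard normal $\xi$ and $\eta$, put $b(u)=-\E(\xi\eta\,G_{\xi,\eta}(u))$. Gaussian integration by parts gives
\[
\E(\eta\,G_\eta(v))=2^{-1/2}\,\Phi'(\Phi^{-1}(v))\,,
\]
which is strictly increasing on $[0,1/2]$. For $0<u<1/2$, the first map sends $u$ to a point of $(0,1/2)$ that is strictly decreasing in $\xi$. Hence $b(u)>0$. For $u\ge1/2$ we have $b(u)=0$. In particular $b_0=\int_0^1b(u)\dd u>0$.

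Put $\delta_r=\theta_r/10$ and choose offsets $o_r\in[0,\delta_r)$. At stage $r$, glue a copy of $G_{\xi_r,\eta_r}$ onto each cell $[o_r+n\delta_r,\,o_r+(n+1)\delta_r]$, $n\in\mathbb Z$, that is contained in $[0,1]$. Let $\HH_z$ be the composition of the stages $1,\dots,R$. It is a flow.

For a starting point $u_0=u$, let $u_r$ be its image after stage $r$. This is a martingale with $|u_r-u_{r-1}|\le\delta_r$. If $u_{r-1}$ lies in one of the cells used at stage $r$, let $v_r\in[0,1]$ be its relative position in that cell. Otherwise put $v_r=1$, so that $b(v_r)=0$. Conditioning on the earlier stages, we obtain
\[
\E\bigl(\xi_r\eta_r\{u-\HH_z(u)\}\bigr)=-\E(\xi_r\eta_ru_r)=\delta_r\,\E b(v_r)\ge0\,.
\]
Thus $\beta_r\ge0$ for all offsets.

Now choose the offsets independently and uniformly. Given the earlier stages, $v_r$ is uniform on $[0,1]$ whenever $u_{r-1}\in[0.1,0.9]$. Since $\Var(u_{r-1})\le\sum_l\delta_l^2=0.01$, this event has probability at least $3/4$ for every $u\in[0.3,0.7]$. The average of $\beta_r$ over the offsets is therefore at least $0.3\,b_0\delta_r=0.03\,b_0\theta_r$. Hence some choice of offsets gives $\sum_r\theta_r\beta_r\ge0.03\,b_0$. This choice does not depend on the linear forms, because $z$ is always standard normal. \qed

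\begin{thebibliography}{99}

\bibitem[Bedford and Cooke(2001)]{bc1}
Bedford, T. and Cooke, R.~M. (2001). Probability density decomposition for conditionally dependent random variables modeled by vines. \emph{Ann. Math. Artif. Intell.}, 32:245--268.

\bibitem[Bedford and Cooke(2002)]{bc2}
Bedford, T. and Cooke, R.~M. (2002). Vines -- a new graphical model for dependent random variables. \emph{Ann. Statist.}, 30:1031--1068.

\bibitem[Chang and Joe(2019)]{cj}
Chang, B. and Joe, H. (2019). Prediction based on conditional distributions of vine copulas. \emph{Comput. Statist. Data Anal.}, 139:45--63.

\bibitem[Chow and Liu(1968)]{chow}
Chow, C.~K. and Liu, C.~N. (1968). Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. Inform. Theory}, 14:462--467.

\bibitem[Dette and D\"orr(2026)]{dd}
Dette, H. and D\"orr, P. (2026). Testing for correct model specification in copula regression models. arXiv:2607.14930.

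\bibitem[Dette et~al.(2014)]{dvv}
Dette, H., Van Hecke, R., and Volgushev, S. (2014). Some comments on copula-based regression. \emph{J. Amer. Statist. Assoc.}, 109:1319--1324.

\bibitem[Dvoretzky et~al.(1951)]{dww}
Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. \emph{Pacific J. Math.}, 1:59--74.

\bibitem[Girish et~al.(2023)]{gstw}
Girish, U., Sinha, M., Tal, A., and Wu, K. (2023). Fourier growth of communication protocols for XOR functions. arXiv:2307.13926.

\bibitem[Impagliazzo et~al.(2014)]{imr}
Impagliazzo, R., Moore, C., and Russell, A. (2014). An entropic proof of Chang's inequality. \emph{SIAM J. Discrete Math.}, 28:173--176.

\bibitem[Joe(1996)]{joe}
Joe, H. (1996). Families of $m$-variate distributions with given margins and $m(m-1)/2$ bivariate dependence parameters. In \emph{Distributions with Fixed Marginals and Related Topics}, pages 120--141. Institute of Mathematical Statistics.

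\bibitem[Kaiser and Trutschnig(2025)]{kt}
Kaiser, H. and Trutschnig, W. (2025). Mean and quantile regression in the copula setting: properties, sharp bounds and a note on estimation. arXiv:2510.03804.

\bibitem[Kraus and Czado(2017)]{kraus}
Kraus, D. and Czado, C. (2017). D-vine copula based quantile regression. \emph{Comput. Statist. Data Anal.}, 110:1--18.

\bibitem[Lindenstrauss(1966)]{lind}
Lindenstrauss, J. (1966). A short proof of Liapounoff's convexity theorem. \emph{J. Math. Mech.}, 15:971--972.

\bibitem[Meka and Zuckerman(2013)]{mz}
Meka, R. and Zuckerman, D. (2013). Pseudorandom generators for polynomial threshold functions. \emph{SIAM J. Comput.}, 42:1275--1301.

\bibitem[Mroz et~al.(2021)]{mroz}
Mroz, T., Fuchs, S., and Trutschnig, W. (2021). How simplifying and flexible is the simplifying assumption in pair-copula constructions -- analytic answers in dimension three and a glimpse beyond. \emph{Electron. J. Stat.}, 15:1951--1992.

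\bibitem[Nagler(2025)]{nagler}
Nagler, T. (2025). Simplified vine copula models: state of science and affairs. arXiv:2410.16806.

\bibitem[Nagler and Czado(2016)]{nc}
Nagler, T. and Czado, C. (2016). Evading the curse of dimensionality in nonparametric density estimation with simplified vine copulas. \emph{J. Multivariate Anal.}, 151:69--89.

\bibitem[Noh et~al.(2013)]{noh}
Noh, H., El Ghouch, A., and Bouezmarni, T. (2013). Copula-based regression estimation and inference. \emph{J. Amer. Statist. Assoc.}, 108:676--688.

\bibitem[Siburg and Stoimenov(2008)]{glue}
Siburg, K.~F. and Stoimenov, P.~A. (2008). Gluing copulas. \emph{Comm. Statist. Theory Methods}, 37:3124--3134.

\bibitem[Spanhel and Kurz(2019)]{sk}
Spanhel, F. and Kurz, M.~S. (2019). Simplified vine copula models: approximations based on the simplifying assumption. \emph{Electron. J. Stat.}, 13:1254--1291.

\bibitem[Tepegjozova et~al.(2022)]{tepe}
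Tepegjozova, M., Zhou, J., Claeskens, G., and Czado, C. (2022). Nonparametric C- and D-vine-based quantile regression. \emph{Depend. Model.}, 10:1--21.

\bibitem[Vershynin(2018)]{versh}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}

\end{document}
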